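# A (7/8 − ε)-Approximation for Metric Maximum Asymmetric TSP by Rounding with Few 2-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximum asymmetric traveling salesman problem with nonnegative weights that satisfy the triangle inequality. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm whose tour has expected weight at least $7/8-\varepsilon$ times the optimum. The previous guarantee was $35/44$. Any factor above $7/8$ would improve the best known factor, $5/4$, for minimum asymmetric TSP with distances one and two.

The main tool is a rounding theorem. Given a fractional cycle cover $x$, we either separate $x$ from all cycle covers without 2-cycles, or round it to a partial cycle cover. Up to small errors, the rounded solution uses an arc $(u,v)$ with frequency $x_{uv}$, and uses the 2-cycle on $u,v$ with frequency at most $2x_{uv}x_{vu}/(1+x_{uv}+x_{vu})\le 1/4$. The decomposition of Kaplan, Lewenstein, Shafrir and Sviridenko bounds the latter frequency by $1/2$.

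The same theorem gives a deterministic $(5/6-\varepsilon)$-approximation for maximum 3-cycle cover with arbitrary nonnegative weights (previously $3/4$).

| | Kaplan et al. [12] | Best earlier guarantee | This paper |
|---|---|---|---|
| Maximum asymmetric TSP with triangle inequality | 10/13 | 35/44 [15] | $7/8-\varepsilon$, randomized |
| Maximum 3-cycle cover | 2/3 | 3/4 [4] | $5/6-\varepsilon$, deterministic |

Table 1: Approximation guarantees for the two problems.

## 1 Introduction

An instance of *maximum asymmetric TSP* is a complete directed graph $G=(V,E)$ with nonnegative arc weights $w_{uv}$, and the task is to find a heaviest Hamiltonian cycle, or *tour*. The instance is *metric* if $w_{uv}\le w_{uz}+w_{zv}$ for all distinct $u,v,z$.

Kostochka and Serdyukov [14] approximated the metric problem within $3/4$. Kaplan, Lewenstein, Shafrir and Sviridenko [12] obtained $10/13$ from a pair of cycle covers with no common 2-cycle. The factor was then raised to $31/40$ by Bläser, Ram and Sviridenko [4], to $27/35$ by Chen and Nagoya in independent work [7], and to $35/44\approx0.795$ by Kowalik and Mucha [15]. For symmetric metric weights, Hassin and Rubinstein [11] reach $7/8$ asymptotically. We show that this factor does not require symmetry.

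**Theorem 1.1** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, given a metric instance of maximum asymmetric TSP, finds a tour of expected weight at least $(7/8-\varepsilon)OPT$.*

The result and its proof bear on two other problems treated in [12].

1. In *minimum asymmetric $\{1,2\}$-TSP* every distance is 1 or 2. Subtracting each distance from 3 gives a metric maximization instance. If the shortest tour has length $D\ge n$, a $\rho$-approximation for that instance has length at most $3n-\rho(3n-D)\le(3-2\rho)D$. For $\rho=7/8$ this is Bläser's factor $5/4$ [2], which to our knowledge has not been improved. Thus Theorem 1.1 brings all metrics, up to $\varepsilon$, to the level reached for this special case.

2. In *maximum 3-cycle cover* we seek a heaviest cycle cover without 2-cycles. The known factors are $3/5$ [3], $2/3$ [12] and $3/4$ [4]. We prove the following.

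**Theorem 1.2** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time $(5/6-\varepsilon)$-approximation algorithm for maximum 3-cycle cover in complete directed graphs with nonnegative weights.*

We do not improve the guarantee for maximum asymmetric TSP without the triangle inequality. There the factor $2/3$ is proved in [12, 20], and Paluch gives $7/10$ in [19] and announces $3/4$ in [17]. None of these results is used below.

**An overview of the technique:** As in [12, 16], we start from the polytope $K$ of vectors $x\ge 0$ with

$$\sum_u x_{uv}=1\quad\forall v,\qquad \sum_v x_{uv}=1\quad\forall u,\qquad x_{uv}+x_{vu}\le1\quad\forall u\ne v.$$

The decomposition theorem of [12] writes any $x\in K$ as the mean of a random cycle cover that contains each 2-cycle with probability at most $1/2$. This is best possible. For example, the average of the tour $(1\,5\,2\,3\,6\,4)$ and the cover $(1\,2\,3\,4)(5\,6)$ lies in $K$, and its support contains no other cycle cover.

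We get past this obstacle by allowing the rounding to reject $x$. Suppose first that $x$ were the mean of a random tour that we could sample. We could then maintain a partial cycle cover $S$, repeatedly draw a fresh tour, and copy a short alternating segment of it into $S$. Every 2-cycle of $S$ would be destroyed at rate at least one, since no tour contains it. It would be created only when $S$ supplies one arc and the independent tour supplies the other. In equilibrium this gives a product bound on its frequency.

We cannot sample tours, but all we need is a distribution over short exchanges that has the same drift. Finding one is a linear program of polynomial size. When that program is infeasible, its dual separates $x$ from all tours, and the ellipsoid method proposes another $x$.

Several ingredients come from earlier work.

- Rounding along short alternating segments, with concentration, appears in the work of Chekuri, Vondrák and Zenklusen [6]. Using a rounding algorithm as a separation oracle goes back to Carr et al. [5].
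- Splitting a cycle cover plus a matching into two path collections is due to Serdyukov [21], and for directed graphs to Kosaraju, Park and Stein [13].
- Our treatment of 2-cycles in that union follows the algorithms for weights zero and one of Bläser [2] and Paluch [18]. It uses the half-edge gadget of Paluch, Elbassioni and van Zuylen [20].

With weights zero and one, an arc of a 2-cycle can be reversed for free. In a general metric it cannot, and the rounding theorem makes reversals rare enough to pay for.

**Roadmap:** Section 2 fixes notation. Section 3 proves the rounding theorem, and Section 4 applies it to 3-cycle covers. Section 5 proves a balanced path coloring theorem. Section 6 constructs the multigraph to be colored, and Section 7 turns one color class into the tour of Theorem 1.1.

## 2 Preliminaries and outline of the algorithm

Let $n=|V|$. A *path collection* is a set of arcs that forms vertex disjoint directed paths. A vertex is an *end* of the collection if it has no outgoing arc in it, and a *start* if it has no incoming arc. An isolated vertex is both.

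We identify sets with their incidence vectors and write $a(S)=\sum_{e\in S}a_e$, counting multiplicities. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We assume that $\varepsilon$ is small, that $1/\varepsilon$ is an integer, and that $n$ is large in terms of $\varepsilon$. Smaller instances are solved by enumeration. It suffices to prove both theorems with $O(\varepsilon)$ in place of $\varepsilon$.

A *cut* for a vector $x$ and a family $\mathcal T$ of 0/1 vectors is a linear inequality that holds for all of $\mathcal T$ and fails for $x$. All our cuts have encoding length polynomial in the instance, independently of $x$.

**Lemma 2.1** *Suppose that a routine, given a rational $x$, either accepts it or returns a cut for $x$ and $\mathcal T$. Then, with polynomially many calls and polynomial additional time, we can reach an accepted $x$ or correctly conclude that $\mathcal T$ is empty.*

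**Proof:** The ellipsoid method decides in oracle polynomial time whether a 0/1 polytope given by a separation oracle is empty [10, Theorem 6.4.1]. Run it with the routine as its oracle, and stop at the first acceptance. If there is none, all answers are legitimate both for $\mathrm{conv}(\mathcal T)$ and for the empty polytope. Hence $\mathcal T$ is empty. □

The algorithm of Theorem 1.1 first replaces the weights by nonnegative costs whose average in every row and column is one. It then takes three steps.

(a) It finds a multigraph of maximum degree three with about $3n/2$ arcs, whose cost is at most about $17/10$ times that of an optimal tour.

(b) It extracts a path collection with about half of the arcs and half of the cost, whose ends and starts are well spread over $V$.

(c) It joins these paths, about $n/4$ of them, by arcs of average cost at most about one.

## 3 Rounding a matching with few conflicts

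Let $H$ be an undirected loopless multigraph with $N\ge2$ nodes and edge set $F$. Let $\mathcal P$ be a family of pairwise disjoint pairs of edges, called *conflicts*. For a matching $S$ and a conflict $p$, put $Z_p(S)=1$ if $p\subseteq S$ and $Z_p(S)=0$ otherwise. A matching that contains no conflict is *clean*.

We consider rational vectors $y\in[0,1]^F$ with $y_e+y_f\le1$ for every conflict $p=\{e,f\}$, and define

$$q_p(y)=\frac{2y_ey_f}{1+y_e+y_f}.$$

**Theorem 3.1** *Fix $\gamma\le1/4$ with $1/\gamma$ a positive integer. There is $\kappa\in[1-2\gamma,1]$, depending only on $N$ and $\gamma$, for which the following hold.*

*(a) A randomized polynomial time algorithm, given $(H,\mathcal P,y)$, returns either a cut for $y$ and the clean matchings, or a matching $S$. For every $a\in[-1,1]^F$ and $\theta\in[0,1]^{\mathcal P}$, the probability that it returns a matching with*

$$a(S)+\theta\cdot Z(S)>\kappa\,a\cdot y+\theta\cdot q(y)+\gamma N$$

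*is at most $\exp(-\Omega(\gamma^5N))$.*

*(b) A deterministic polynomial time algorithm, given in addition any rational vectors $a$ and $\theta\ge0$, returns either such a cut or a matching $S$ with*

$$a(S)+\theta\cdot Z(S)\le\kappa\,a\cdot y+\theta\cdot q(y).$$

### 3.1 Planning one step

Let $\ell=2/\gamma$. A *neighbor* of a matching $S$ is a matching $S'$ with $|S\triangle S'|\le2\ell+1$. There are polynomially many neighbors. A *plan* for $(S,y)$ assigns numbers $\rho(S')\ge0$ to the neighbors so that

$$\sum_{S'}\rho(S')\le N, \tag{1}$$

$$\sum_{S'}\rho(S')\,(S'-S)=(1-\gamma)y-S, \tag{2}$$

and, for every conflict $p=\{e,f\}$,

$$\sum_{S'}\rho(S')\,\bigl(Z_p(S')-Z_p(S)\bigr)\le y_eS_f+y_fS_e-(1+y_e+y_f)Z_p(S). \tag{3}$$

**Lemma 3.2** *If $y$ is the incidence vector of a clean matching $O$, then a plan for $(S,y)$ exists for every matching $S$.*

**Proof:** The components of $S\cup O$ are paths and cycles. Consider one with $t>\ell$ edges of $O$, and number these edges consecutively modulo $t$. Choose $j$ uniformly and mark the edges numbered $j,j+\ell,\dots,j+(\lceil t/\ell\rceil-1)\ell$. Any $\ell$ consecutive edges of $O$ in the component include a marked one, and each edge is marked with probability at most $2/\ell=\gamma$.

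Mark further edges at random so that every edge of $O$ is marked with probability exactly $\gamma$. Let $O'$ be the set of unmarked edges. Each component $C$ of $S\triangle O'$ has at most $2\ell+1$ edges, so $S\triangle C$ is a neighbor of $S$. Let $\rho(S')$ be the probability that $S'$ arises in this way.

There are at most $N$ components, which gives (1). Their changes to $S$ add up to $O'-S$, which gives (2). For (3) there are three cases.

- If $p\subseteq S$, the right side is $-1$. Some edge of $p$ is not in $O'$, and its component destroys $p$. No component increases $Z_p$.
- If $p\cap S=\{f\}$, the right side is $y_e$. Only a component containing $e$ can create $p$. There is at most one, and there is none unless $e\in O$.
- If $p\cap S=\emptyset$, the right side is $0$. No component creates $p$, because $p\not\subseteq O$. □

For fixed $S$, a plan is a solution of a system $A\rho\le b(y)$, $\rho\ge0$, where $A$ does not depend on $y$ and $b$ is affine. If the system is infeasible, linear programming finds an extreme ray $\pi$ of the cone $\{\pi\ge0:\pi^TA\ge0\}$ with $\pi\cdot b(y)<0$. By Lemma 3.2, every clean matching $O$ satisfies $\pi\cdot b(O)\ge0$. So in polynomial time we obtain either a plan or a cut.

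### 3.2 Following the plans

**Proof of Theorem 3.1:** Start with $S^0=\emptyset$ and perform $\tau=N/\gamma$ steps. At step $t$, look for a plan for $(S^t,y)$. If there is none, return the cut. Otherwise move to the neighbor $S'$ with probability $\rho(S')/N$, and stay at $S^t$ with the remaining probability. At the end return $S^\tau$.

Let $X^t=(S^t,Z(S^t))$. Define an affine map $L:(s,z)\mapsto(s',z')$ on $\mathbb R^F\times\mathbb R^{\mathcal P}$ by

$$s'=s+\frac{(1-\gamma)y-s}{N},\qquad z'_p=z_p+\frac{y_es_f+y_fs_e-(1+y_e+y_f)z_p}{N}.$$

By (2) and (3), the conditional expectation of $X^{t+1}$ equals $L(X^t)$ in the $s$ coordinates and is at most $L(X^t)$ in the $z$ coordinates.

Put $\phi(s,z)=a\cdot s+\theta\cdot z$ and $\Psi_t=\phi(L^{\tau-t}(X^t))$. The coefficient of $z_p$ in the affine function $\phi\circ L^j$ is

$$\theta_p\Bigl(1-\frac{1+y_e+y_f}{N}\Bigr)^j\in[0,\theta_p].$$

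Hence, whenever a plan exists, the conditional expectation of $\Psi_{t+1}$ is at most $\Psi_t$.

Next we bound $\Psi_0$. The $s$ part of $L^t(0)$ is $(1-\gamma)(1-(1-1/N)^t)y\le y$. It follows by induction that the $z$ part is at most $q(y)$. Therefore

$$\Psi_0\le\kappa\,a\cdot y+\theta\cdot q(y),\qquad\text{where }\kappa=(1-\gamma)\bigl(1-(1-1/N)^\tau\bigr)\ge1-2\gamma.$$

At the other end, $\Psi_\tau=a(S^\tau)+\theta\cdot Z(S^\tau)$.

For (b), replace the random choice by a choice that minimizes $\Psi_{t+1}$. Then $\Psi_\tau\le\Psi_0$.

For (a), the coefficient of $s_e$ in $\phi\circ L^j$ has absolute value at most $1+\sum_{i\ge0}\frac1N(1-\frac1N)^i=2$, since $e$ lies in at most one conflict. A step changes $O(\ell)$ coordinates of $X^t$. Thus $\Psi_{t+1}$ differs from its conditional expectation by $O(\ell)$.

Set these differences to zero once a cut has been returned. Their partial sums form a martingale, whose final value is at least $\Psi_\tau-\Psi_0$ if a matching is returned. By Azuma's inequality this value exceeds $\gamma N$ with probability at most $\exp(-\Omega(\gamma^2N^2/(\ell^2\tau)))=\exp(-\Omega(\gamma^5N))$. □

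## 4 Maximum 3-Cycle Cover

**Proof of Theorem 1.2:** Let $O$ be an optimal 3-cycle cover. Put $\lambda_{uv}=\min(w_{uv},w_{vu})$ and $h=w-\lambda/4$. We compute two solutions and return the heavier one.

For the first solution, let $H$ have nodes $v^+,v^-$ for each $v\in V$ and an edge $u^+v^-$ for each arc $(u,v)$. Every pair of opposite arcs is a conflict, so 3-cycle covers are clean matchings.

Given $x\in K$, apply Theorem 3.1(b) with $y=x$, $\gamma=\varepsilon$, $a=-w$, and $\theta_p=\lambda_{uv}$ for the conflict $p$ on $u,v$. With $\sigma=x_{uv}+x_{vu}\le1$ we have

$$q_p(x)\le\frac{\sigma^2}{2(1+\sigma)}\le\frac\sigma4 .$$

If a matching is returned, delete the lighter arc from each of its 2-cycles. What remains is a set of disjoint paths and cycles of length at least three. Its weight is at least

$$\kappa\,w\cdot x-\tfrac14\lambda\cdot x\ge(1-3\varepsilon)\,h\cdot x,$$

where we used $w\le\frac43h$.

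For a number $g$, apply Lemma 2.1 to the family of 3-cycle covers $C$ with $h(C)\ge g$. The routine first checks that $x\in K$ and $h\cdot x\ge g$, and then accepts if the rounding returns a matching. Since $\frac34w_{\max}\le h(O)\le nw_{\max}$, a geometric sequence of $O(\varepsilon^{-1}\log n)$ values of $g$ contains one in $[(1-\varepsilon)h(O),h(O)]$. For that value we obtain weight at least $(1-4\varepsilon)h(O)$.

To complete the solution, concatenate all its paths, including isolated vertices. If the resulting path has at least three vertices, close it into a cycle. If it has one or two, insert it in place of the lightest arc on the cycles, which loses a fraction at most $1/(n-2)$. This gives a 3-cycle cover of weight

$$W_1\ge(1-O(\varepsilon))\bigl(w(O)-\lambda(O)/4\bigr).$$

For the second solution, give the undirected edge $\{u,v\}$ weight $(w_{uv}+w_{vu})/2$. Compute a heaviest simple 2-factor by weighted matching [8], and orient each cycle in its heavier direction. Since $O$ is a simple 2-factor when directions are ignored, the weight obtained is

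$$W_2\ge\bigl(w(O)+\lambda(O)\bigr)/2.$$

Hence $\max(W_1,W_2)\ge\frac23W_1+\frac13W_2\ge(\frac56-O(\varepsilon))w(O)$. □

## 5 Balanced Path Coloring

In a directed multigraph, a *fork* is a vertex of indegree one and outdegree two, and a *join* is a vertex of indegree two and outdegree one. A loopless multigraph is *admissible* if

1. every vertex has indegree at most two, outdegree at most two and total degree at most three, and
2. no 2-cycle consists of a fork and a join.

The path coloring lemma of [13] (see also [1, 16]) splits graphs with these degree bounds and no 2-cycles into two path collections. We need the split to be balanced as well, so we give a complete proof.

Consider a coloring of the arcs by $+1$ and $-1$. A *clash* occurs at a vertex whose two outgoing arcs, or whose two incoming arcs, have the same color. The *defect* of the coloring is the number of clashes plus the least number of arcs that meet all monochromatic directed cycles. If we delete one arc at each clash, and then one arc from each remaining monochromatic cycle, both color classes become path collections. The number of deleted arcs is at most the defect.

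**Theorem 5.1** *Let $Y$ be an admissible multigraph with $m$ arcs and let $\ell\ge2$ be an integer. In polynomial time we can sample a coloring $\chi$ that always has defect $O(m/\ell)$, and such that for all numbers $a_e\in[-1,1]$,*

$$\mathbf E\Bigl[\Bigl(\sum_e a_e\chi_e\Bigr)^2\Bigr]\le4\ell m .$$

**Proof:** We shrink the graph by reductions that preserve admissibility. When a reduction removes an arc, it usually *ties* that arc to a remaining one, by declaring their colors equal or opposite. The *size* of a current arc is the number of original arcs whose colors it determines. Initially all sizes are one.

A vertex is *inner* if its indegree and outdegree are both positive. To *pad* a vertex of indegree and outdegree one, add an arc of size zero from it to a new vertex. This makes it a fork. Removing the added arc later cannot increase the defect.

We always apply the first possible reduction below. Reductions 2 and 3 also have mirror images, obtained by reversing all arcs, which we use with the same priority.

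*Reduction 1: an arc has size at least $\ell$.* Remove it and give it an independent uniform color. Restoring it increases the defect by at most three. This reduction is applied at most $m/\ell$ times.

*Reduction 2: all vertices of a directed cycle $C$ have indegree one.* No other cycle meets $C$. Pad its vertices as needed, so that each has an outgoing arc that leaves $C$. Remove each arc of $C$ and tie it, with opposite color, to the other arc with the same tail. Then identify two vertices of $C$. The identified vertex has indegree zero and outdegree two.

When the reduction is undone, $C$ can be monochromatic only if there was a clash at the identified vertex. That clash disappears and no new one arises. So the defect does not increase.

By admissibility, Reduction 2 or its mirror image applies to every 2-cycle. When neither applies, there are thus no 2-cycles, and we pad all vertices of indegree and outdegree one. Now every inner vertex is a fork or a join, and every cycle contains both kinds. Call an arc from a join to a fork *free*. A free arc shares neither its tail nor its head with another arc.

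*Reduction 3: there is a free arc $(u,v)$ and an arc $(v,v')$ into a fork $v'$.* Let $e=(v,z)$ be the other arc leaving $v$. We have $z\ne u,v'$. Tie $(u,v)$ to $e$ with the same color, and tie $(v,v')$ to $e$ with the opposite color. Remove these two arcs and the vertex $v$, and make $u$ the tail of $e$.

Undoing this creates no clash. No monochromatic cycle uses $(v,v')$, since the only arc entering $v$ has the other color. So the monochromatic cycles correspond to those of the reduced graph, and the defect does not increase.

The reduced graph is admissible unless $z$ is a fork with an arc to $u$. In that case exchange the roles of $z$ and $v'$. If this fails too, the two arcs entering $u$ are $(z,u)$ and $(v',u)$. We then make the same two ties, also tie $e$ to $(z,u)$ with the opposite color, and remove $v$ with all three of its arcs. Restoring them creates no clash. A monochromatic cycle through $v$ would use $(u,v)$, and hence either $(z,u)$ or $(v,v')$. Both of these have the color opposite to that of $(u,v)$, so there is no such cycle.

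Reductions 2 and 3 decrease the number of inner vertices, so the process ends in polynomial time. All sizes stay below $4\ell$, and at the end they are below $\ell$.

*Coloring the final graph.* Every cycle now has at least two free arcs. Indeed, it has one free arc $(u,v)$, because it contains a fork and a join. Since Reduction 3 and its mirror image do not apply, the successor of $v$ on the cycle is a join and the predecessor of $u$ is a fork. The cycle is not a 2-cycle, so its segment from that join to that fork contains a second free arc.

We color in two rounds. In each round some pairs of arcs are *linked*, and the links form paths and even cycles. A component of total size at most $2\ell$ is a single *block*. A larger component is split greedily into consecutive blocks of size at most $2\ell$, all but one of which have size at least $\ell$. At most $2m/\ell$ links run between different blocks. We color each block alternately, choosing between its two alternating colorings by an independent fair coin.

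The first round colors the arcs that are not free. Two such arcs are linked if they have a common tail or a common head. The two kinds of links alternate, so all cycles of links are even. At most $2m/\ell$ clashes result, and we set aside one arc at each.

For each color $i$, let $Y_i$ consist of the remaining arcs of color $i$ together with all free arcs. Its indegrees and outdegrees are at most one, so its cycles are disjoint. The second round colors the free arcs. On each cycle of $Y_{+1}$, and on each cycle of $Y_{-1}$, link two free arcs. Every free arc has at most one link of each kind, so again the links form paths and even cycles.

A monochromatic cycle either contains an arc that was set aside, or is a cycle of some $Y_i$ whose link runs between two blocks. Thus the defect is $O(m/\ell)$, and it remains so when the reductions are undone.

Finally, $\sum_ea_e\chi_e$ has one term for each block and one for each application of Reduction 1. Reveal the coins of the first round before those of the second. Each term is a fresh fair sign times a quantity that is already determined and is bounded by the corresponding size. Hence the terms are uncorrelated. The sizes are at most $4\ell$ and sum to $m$, so the second moment is at most $4\ell m$. □

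## 6 Finding an Admissible Multigraph

**Lemma 6.1** *Fix $\gamma$ as in Theorem 3.1 and let $n\ge1/\gamma$. A randomized polynomial time algorithm, given $x\in K$, returns either a cut for $x$ and the tours, or an admissible multigraph $Y$ on $V$. For every $a\in[0,1]^E$ and $X\subseteq V$, the probability that it returns a multigraph violating one of the following is $O(\exp(-\Omega(\gamma^5n)))$.*

*(i) $Y$ has $3n/2-O(\gamma n)$ arcs.*

*(ii) $a(Y)\le\frac{17}{10}\,a\cdot x+O(\gamma n)$.*

*(iii) At most $\frac7{10}|X|+O(\gamma n)$ vertices of $X$ have outdegree two in $Y$, and the same holds for indegree two.*

**Proof:** We call Theorem 3.1(a) twice. In each call $y$ is an affine function of $x$ that maps tours into the convex hull of the clean matchings. A cut for $y$ therefore gives a cut for $x$, which we return. Assume from now on that both calls return matchings. We use the tail bound for a constant number of pairs $(a,\theta)$, each determined before the call in question, and we assume that none of these bad events occurs.

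*The first matching.* Regard each arc of $G$ as an undirected edge on $V$, with no conflicts, and take $y=\frac{n-1}{2n}x$. If $x$ is a tour, then $y$ is a convex combination of matchings: take a uniformly random maximum matching of the tour and, if $n$ is even, delete each of its arcs with probability $1/n$. The call returns a set $M$ of vertex disjoint arcs. For each $b\in[-1,1]^E$ that we use,

$$b(M)=\tfrac12\,b\cdot x\pm O(\gamma n). \tag{4}$$

*The second matching.* Define a graph $H_M$ with nodes $v^+,v^-$ for every $v\in V$, and a node $g_v$ for every $v$ covered by $M$. Each edge of $H_M$ has an arc of $G$ as its *image*, and a value $y$, as follows.

| Edge | Present when | Image | Value $y$ |
|---|---|---|---|
| $u^+v^-$ | $u\ne v$ are not joined in $M$ | $(u,v)$ | $x_{uv}$ |
| $g_vv^+$ | $v$ is joined to $v'$ in $M$ | $(v,v')$ | $x_{vv'}$ |
| $g_vv^-$ | $v$ is joined to $v'$ in $M$ | $(v',v)$ | $x_{v'v}$ |
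| $g_ug_v$ | $(u,v)\in M$ | $(u,v)$ | $1-x_{uv}-x_{vu}$ |

The conflicts are the pairs $\{u^+v^-,v^+u^-\}$ in which $u$ is the tail of an arc of $M$ and $v$ is the head of a different arc of $M$. If $x$ is a tour, then $y$ is a clean matching.

Let $S$ be the matching returned for $H_M$. The values $y$ sum to one at each node $g_v$, so $S$ leaves only $O(\gamma n)$ of these nodes uncovered. For every arc of $M$ with exactly one of its two $g$-nodes covered, delete the covering edge from $S$. This deletes $O(\gamma n)$ edges. Let $Y_0$ be the multiset of images of the remaining edges.

*Repair.* Consider a conflict contained in $S$, where $u$ is the tail and $v$ is the head in its definition. Replace the arc $(u,v)$ of $Y_0$ by a second copy of $(v,u)$. Do this for all such conflicts. Let $R$ be the set of added copies and let $Y$ be the resulting multigraph.

*Admissibility.* If $g_v$ is absent, uncovered, or matched to another $g$-node, then in $Y_0$ the vertex $v$ has at most one outgoing arc from $v^+$, at most one incoming arc from $v^-$, and possibly its arc of $M$.

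Otherwise $Y_0$ has two arcs between $v$ and its partner $v'$, and at most one further arc at $v$. If $g_v$ is matched to $v^+$, one of the two arcs leaves $v$ and the further arc enters $v$. The case of $v^-$ is symmetric. So $Y_0$ satisfies the degree bounds.

A 2-cycle between partners $v,v'$ arises only when $g_v$ and $g_{v'}$ are matched to nodes of the same sign. The further arcs at $v$ and $v'$, if present, then both enter or both leave. Such a 2-cycle does not consist of a fork and a join.

Any other 2-cycle, on vertices $u,v$, occupies all of $u^+,u^-,v^+,v^-$. A third arc at either vertex must therefore be its arc of $M$. If $u$ is a fork and $v$ is a join, the 2-cycle comes from a conflict and is repaired. After a repair, $u$ has two incoming arcs and at most one outgoing arc, and $v$ has two outgoing arcs and at most one incoming arc. Neither lies on a 2-cycle, and no other degree changes. Thus $Y$ is admissible.

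*Estimating $Y_0$.* Let $b\in[0,1]^E$, and give each edge of $H_M$ the $b$-value of its image. Theorem 3.1(a), used with both signs, yields

$$b(Y_0)=b\cdot x+\sum_{(u,v)\in M}\bigl(b_{uv}+(b_{vu}-b_{uv})x_{vu}\bigr)\pm O(\gamma n).$$

Each summand lies in $[0,1]$, so (4) applies to the sum. Opposite arcs cancel in $\sum_{(u,v)\in E}x_{uv}x_{vu}(b_{vu}-b_{uv})$. Hence

$$b(Y_0)=\tfrac32\,b\cdot x\pm O(\gamma n). \tag{5}$$

*Estimating $R$.* Write $q_{uv}=2x_{uv}x_{vu}/(1+x_{uv}+x_{vu})$. Give the conflict with tail $u$ and head $v$ the coefficient $\theta=b_{vu}$. This conflict exists only if $M$ contains an arc $(t,v)$ with $t\ne u$. Theorem 3.1(a) therefore gives

$$b(R)\le\sum_{(t,v)\in M}\ \sum_{u\ne t,v}b_{vu}q_{uv}+O(\gamma n).$$

Since $q_{uv}\le x_{vu}$, each inner sum is at most one, and (4) applies again. By the indegree constraint at $v$,

$$b(R)\le\sum_{(u,v)\in E}b_{vu}\,q_{uv}\,\frac{1-x_{uv}}2+O(\gamma n).$$

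For $s\ge0$ we have $s(1-s)/(1+s)\le1/5$, because $5s^2-4s+1>0$. Taking $s=x_{uv}$ shows that $q_{uv}(1-x_{uv})/2\le x_{vu}/5$. So

$$b(R)\le\tfrac15\,b\cdot x+O(\gamma n). \tag{6}$$

*Conclusion.* Repairs preserve the number of arcs, so (5) with $b\equiv1$ gives (i). Adding (5) and (6) with $b=a$ gives (ii).

For (iii), let $b$ indicate the arcs whose tail is in $X$, so that $b\cdot x=|X|$. By the count of arcs, all but $O(\gamma n)$ vertices have total degree three in $Y_0$, and hence outdegree one or two. By (5), the number of vertices of $X$ with outdegree two in $Y_0$ is then at most $|X|/2+O(\gamma n)$. By (6), repairs raise the outdegree of at most $|X|/5+O(\gamma n)$ vertices of $X$. The argument for indegrees uses the arcs whose head is in $X$. □

## 7 Maximum Asymmetric TSP with Triangle Inequality

### 7.1 From weights to costs

Put $w_{vv}=0$. We may assume that $w$ is not identically zero, and we scale it so that $\sum_{u,v}w_{uv}=n^2$. A uniformly random tour then has expected weight at least $n$, so $OPT\ge n$. For all $u,v\in V$ define

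$$\alpha_u=\frac1n\sum_zw_{uz},\qquad\beta_v=\frac1n\sum_zw_{zv},\qquad d_v=\alpha_v+\beta_v,\qquad c_{uv}=\alpha_u+\beta_v-w_{uv}.$$

**Lemma 7.1** *We have $\sum_vd_v=2n$, and $w(T)=2n-c(T)$ for every tour $T$. Every row and every column of the $V\times V$ matrix $c$ sums to $n$. Moreover, $0\le c_{uv}\le\min(d_u,d_v)$.*

**Proof:** The identities follow from $\sum_v\alpha_v=\sum_v\beta_v=n$. For the bounds, average the three inequalities

$$w_{uv}\le w_{uz}+w_{zv},\qquad w_{uz}\le w_{uv}+w_{vz},\qquad w_{zv}\le w_{zu}+w_{uv}$$

over $z$. They give $c_{uv}\ge0$, $c_{uv}\le d_v$ and $c_{uv}\le d_u$, respectively. □

Let $\bar c_{uv}$ be $\min(c_{uv},1/\varepsilon)$ rounded down to a multiple of $\varepsilon$. Its rows and columns sum to at most $n$.

**Lemma 7.2** *From any tour $T$ we can obtain in polynomial time a tour $T'$ with $c(T')\le\bar c(T)+O(\varepsilon n)$.*

**Proof:** Call an arc *expensive* if $c_{uv}>1/\varepsilon$. Every other arc satisfies $c_{uv}\le\bar c_{uv}+\varepsilon$. Both vertices of an expensive arc have $d$-value above $1/\varepsilon$, so $T$ has at most $2\varepsilon n$ expensive arcs.

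Take $\lfloor n/3\rfloor$ disjoint triples of consecutive vertices of $T$. At most $n/6$ vertices have $d$-value above 12, so at least $2\varepsilon n$ of the triples contain no such vertex. These triples are disjoint from the expensive arcs.

Assign a different one of these triples to each expensive arc $(u,v)$, and move its middle vertex between $u$ and $v$. This removes the expensive arc and creates three arcs. Each new arc has a vertex of $d$-value at most 12, and so costs at most 12. □

### 7.2 Paths with well spread ends

For a matrix $a$ and sets $I,J\subseteq V$, write $a(I,J)=\sum_{u\in I,v\in J}a_{uv}$. We use the weak regularity lemma of Frieze and Kannan.

**Theorem 7.3 ([9])** *For every $\eta>0$ there are an integer $r$ and a randomized polynomial time algorithm with the following property. Given a $V\times V$ matrix $a$ with entries in $[0,1]$, it finds with probability at least $1-\eta$ a partition of $V$ into at most $r$ classes such that $|a(I,J)-\hat a(I,J)|\le\eta n^2$ for all $I,J\subseteq V$. Here $\hat a$ is obtained by averaging $a$ over each product of two classes.*

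Apply this to $\varepsilon\bar c$ with $\eta=\varepsilon^2$. We obtain at most $r$ classes and a matrix $\hat c$ with entries in $[0,1/\varepsilon]$, constant on products of classes, such that

$$|\bar c(I,J)-\hat c(I,J)|\le\varepsilon n^2\qquad\text{for all }I,J\subseteq V. \tag{7}$$

Set $\gamma=\varepsilon^2/r$, and let $T^*$ be an optimal tour.

**Lemma 7.4** *In polynomial time and with probability $1-o(1)$ we can find a path collection $P$, with set of ends $A$ and set of starts $B$, such that*

1. *$|A|=|B|=n/4\pm O(\gamma n)$,*
2. *$\bar c(P)\le\frac{17}{20}c(T^*)+O(\varepsilon n)$, and*
3. *for every class $X$, both $|A\cap X|$ and $|B\cap X|$ are at least $|X|/8-O(\gamma n)$.*

**Proof:** For $g=0,\varepsilon,2\varepsilon,\dots$, apply Lemma 2.1 to the tours $T$ with $\bar c(T)\le g$. The routine checks that $x\in K$ and $\bar c\cdot x\le g$, and then accepts if Lemma 6.1 returns a multigraph. We stop at the first acceptance, which occurs for some $g\le\bar c(T^*)\le n/\varepsilon$.

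The number of calls is polynomial in $n$. By a union bound, with probability $1-o(1)$ the returned multigraph $Y$ satisfies Lemma 6.1 for $a=\varepsilon\bar c$ and for every class $X$. In particular, $\bar c(Y)\le\frac{17}{10}c(T^*)+O(\varepsilon n)$.

Color $Y$ by Theorem 5.1 with $\ell=1/\gamma$. Delete $O(\gamma n)$ arcs so that the arcs of color $+1$ form a path collection $P$. By Chebyshev's inequality, any given vector $a$ with entries in $[-1,1]$ satisfies $|\sum_ea_e\chi_e|\le\gamma n$ with probability $1-O(1/(\gamma^3n))$. We use this for $O(r)$ vectors.

The vectors $a\equiv1$ and $a=\varepsilon\bar c$ give the first two claims, since $|A|=|B|=n-|P|$.

For the third claim, consider the vertices of $X$ with outdegree at most one in $Y$. There are at least $\frac3{10}|X|-O(\gamma n)$ of them. Such a vertex is an end of $P$ unless it has an outgoing arc of color $+1$. Letting $a$ indicate the arcs that leave these vertices, we get $|A\cap X|\ge\frac3{20}|X|-O(\gamma n)$, which suffices. Starts are handled in the same way. □

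### 7.3 Joining the paths

The sets $A$ and $B$ need not be distributed over the classes in proportion to class size, so a uniformly random connection of ends to starts may be expensive. We therefore choose a proportional half of each set, and give every connecting arc one vertex in a proportional half.

**Lemma 7.5** *Suppose that (7) and the conclusions of Lemma 7.4 hold. Then in polynomial time we can sample a tour $T$ with $\mathbf E[\bar c(T)]\le\bar c(P)+n/4+O(\varepsilon n)$.*

**Proof:** Form $A_1\subseteq A$ by taking $\min(|A\cap X|,\lfloor|X|/8\rfloor)$ ends from each class $X$. Form $B_1\subseteq B$ in the same way. Add or remove $O(r\gamma n)$ vertices of $A$ in $A_1$ so that $|A_1|+|B_1|=|A|$. Put $A_2=A\setminus A_1$ and $B_2=B\setminus B_1$.

Then $|A_1|=|B_2|$ and $|A_2|=|B_1|$, and all four sets have size $n/8\pm O(\varepsilon^2n)$. Also

$$\sum_X\Bigl|\,|A_1\cap X|-\frac{|X|}8\Bigr|=O(\varepsilon^2n),$$

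and the same holds for $B_1$. The rows of $\hat c$ within one class are equal, and its entries are at most $1/\varepsilon$. Using (7) twice, and then the bound on column sums, we get

$$\begin{aligned}
\bar c(A_1,B_2)&\le\hat c(A_1,B_2)+\varepsilon n^2\\
&\le\tfrac18\,\hat c(V,B_2)+O(\varepsilon n^2)\\
&\le\tfrac18\,\bar c(V,B_2)+O(\varepsilon n^2)\ \le\ \tfrac n8\,|B_2|+O(\varepsilon n^2).
\end{aligned}$$

A uniformly random bijection from $A_1$ to $B_2$ has expected cost $\bar c(A_1,B_2)/|B_2|\le n/8+O(\varepsilon n)$. Exchanging the roles of rows and columns gives the same bound for an independent random bijection from $A_2$ to $B_1$.

Adding both bijections to $P$ gives a cycle cover, possibly with loops. Reveal the bijections one arc at a time. An end closes a cycle only if it chooses the start of its own current path. So the expected number of cycles is at most $2\sum_{j\le n}1/j=O(\log n)$.

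Delete one arc from each cycle and concatenate the resulting paths into a tour. This adds expected cost $O(\varepsilon^{-1}\log n)=O(\varepsilon n)$. □

**Proof of Theorem 1.1:** Compute the partition of Theorem 7.3, and apply Lemmas 7.4, 7.5 and 7.2 in that order. With probability $1-O(\varepsilon)$, both (7) and the conclusions of Lemma 7.4 hold. Conditioned on this event, the final tour $T'$ satisfies

$$\mathbf E[c(T')]\le\tfrac{17}{20}\,c(T^*)+\tfrac n4+O(\varepsilon n).$$

Since $c(T^*)\ge0$ and $17/20\le7/8$, Lemma 7.1 gives

$$\mathbf E[w(T')]\ge\tfrac74n-\tfrac78c(T^*)-O(\varepsilon n)=\tfrac78\,OPT-O(\varepsilon n).$$

Outside this event any tour may be returned, and its weight is nonnegative. As $OPT\ge n$, the expected weight is at least $(7/8-O(\varepsilon))OPT$.

The parameters $r$ and $\gamma$ depend only on $\varepsilon$. The running time is therefore polynomial for every fixed $\varepsilon$, with an exponent that depends on $\varepsilon$. □

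## References

[1] M. Bläser. An 8/13-approximation algorithm for the asymmetric maximum TSP. *Journal of Algorithms* 50, 2004.

[2] M. Bläser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. *Proc. APPROX*, 2004.

[3] M. Bläser and B. Manthey. Two approximation algorithms for 3-cycle covers. *Proc. APPROX*, 2002.

[4] M. Bläser, L. S. Ram and M. Sviridenko. Improved approximation algorithms for metric maximum ATSP and maximum 3-cycle cover problems. *Operations Research Letters* 37, 2009.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 2000.

[6] C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. SODA*, 2011.

[7] Z.-Z. Chen and T. Nagoya. Improved approximation algorithms for metric Max TSP. *Journal of Combinatorial Optimization* 13, 2007.

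[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 1965.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] R. Hassin and S. Rubinstein. A 7/8-approximation algorithm for metric Max TSP. *Information Processing Letters* 81, 2002.

[12] H. Kaplan, M. Lewenstein, N. Shafrir and M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *Journal of the ACM* 52, 2005.

[13] S. R. Kosaraju, J. K. Park and C. Stein. Long tours and short superstrings. *Proc. FOCS*, 1994.

[14] A. V. Kostochka and A. I. Serdyukov. Polynomial algorithms with the estimates 3/4 and 5/6 for the traveling salesman problem of the maximum (in Russian). *Upravlyaemye Sistemy* 26, 1985.

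[15] Ł. Kowalik and M. Mucha. 35/44-approximation for asymmetric maximum TSP with triangle inequality. *Algorithmica* 59, 2011.

[16] M. Lewenstein and M. Sviridenko. A 5/8 approximation algorithm for the maximum asymmetric TSP. *SIAM Journal on Discrete Mathematics* 17, 2003.

[17] K. Paluch. Better approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:1401.3670.

[18] K. Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431.

[19] K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800.

[20] K. Paluch, K. Elbassioni and A. van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. *Proc. STACS*, 2012.

[21] A. I. Serdyukov. An algorithm with an estimate for the traveling salesman problem of the maximum (in Russian). *Upravlyaemye Sistemy* 25, 1984.
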